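# A Dimension-Free Error Bound for Patch-Trained Optimal Transport with Log-Concave Image Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport (OT) solvers for unpaired super-resolution are trained on small patches and then run on entire images. These are two different transport problems, and we compare their exact solutions for the quadratic cost. Suppose that the high-resolution patches have log-concave densities, while the input law is arbitrary with finite second moments. We prove that the mean squared difference per pixel between the two restorers, after patchwise whitening, is at most a universal constant times the square root of the information per pixel shared between patches. No smoothness, strong convexity or Markov property is needed.

We draw two consequences for stationary fields of finite information rate with a log-concave target. First, the unwhitened error vanishes as the patches grow, uniformly in the image size and for every such input, if and only if the target has an absolutely continuous power spectrum. Second, if this holds and the input has densities, the patch maps converge to a translation-equivariant map, which gives the unique optimal stationary coupling. The main tool is a stability inequality for OT plans with an optimal exponent, derived from the thin-shell and slicing theorems.

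**Keywords:** optimal transport, unpaired super-resolution, log-concave measures, stationary random fields

## 1 Introduction

Unpaired super-resolution (SR) learns to turn low-resolution (LR) images into high-resolution (HR) ones without matched examples. Gazdieva et al. [10] showed that GANs with a content loss learn OT maps whose output distribution is in general biased, and they advocate solvers that target the true OT map. Their large-scale solver is trained on $32\times32$ LR and $128\times128$ HR patches and is evaluated on entire images [10, §6.2].

This leaves a second possible source of bias. Even a perfect solver returns the OT map between *patch* distributions. The OT map between *image* distributions solves a global problem, in which each output pixel may depend on the whole input. Earlier dimension-free tools for comparing such maps need strong convexity or a regular transport map (§3). A basic prior such as total variation is not strongly convex, and upsampled inputs do not even have a density.

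**Contributions.** All results concern population-level OT with the quadratic cost and finite second moments.

1. **Stability (§4).** Let two targets be close in relative entropy to a log-concave law, with the same mean and no larger whitened variance. We prove that the OT plans from any source to these targets are close. The constant is universal and the exponent is optimal.
2. **Patch error (§4).** For log-concave HR patches, we bound the difference between patchwise and whole-image OT by the information shared between patches. For other patch densities, the bound has an extra term measuring the departure from log-concavity.
3. **Infinite images (§5).** For stationary fields of finite information rate with a log-concave target, the target's power spectrum decides whether patch training is consistent for all inputs. When it is, we prove a Brenier theorem for inputs with densities. This answers the existence problem of Kolesnikov and Zaev [14, §1] for this class of fields.

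In §6 we obtain an explicit rate for the total variation prior under an unknown local 8-bit degradation.

**Notation.** We write $\mathrm{KL}$ for relative entropy, $H$ for Shannon entropy and $h$ for differential entropy. For a positive semidefinite matrix $M$, put $\|y\|_M^2=\langle y,My\rangle$. The positive part of a Hermitian matrix $A$ is $A_+$, and $A-s$ means $A-s\,\mathrm{Id}$. A law is *log-concave* if it has a density $e^{-W}$ with $W:\mathbb R^n\to(-\infty,\infty]$ convex. It is *isotropic* if it is centered with identity covariance. All laws have finite second moments.

## 2 Patch-Based Unpaired Super-Resolution Task

Let $\mathbb Q$ be the law of HR images on $\mathbb R^n$, and assume that it has a density. As in the MSE version of the solver in [10], the cost of restoring an LR image $\xi$ to $y$ is $\|\mathrm{Up}(\xi)-y\|^2$, where $\mathrm{Up}$ is a fixed upsampler. We denote by $\mathbb P$ the law of $X=\mathrm{Up}(\xi)$. It may be discrete or lie in a subspace.

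Partition the $n$ coordinates into patches $B$, with marginals $\mathbb P_B$ and $\mathbb Q_B$. Input patches are thus crops of the upsampled image. We compare two restorers.

1. **Whole-image restorer.** Given $X$, draw $Y$ from the conditional law of the OT plan between $\mathbb P$ and $\mathbb Q$.
2. **Patchwise restorer.** Given $X$, draw the patches $Y^\square_B$ independently, each from the OT plan between $\mathbb P_B$ and $\mathbb Q_B$ conditioned on $X_B$.

These plans are unique (§3). If $\mathbb P$ has a density, both restorers are deterministic maps. In general they are random, since they must generate missing detail.

A *joint realization* is a triple $(X,Y,Y^\square)$ in which $(X,Y)$ and $(X,Y^\square)$ have the laws above. Both restorers therefore receive the **same input**. The *patch error* is

$$
\mathrm{Err}=\inf \mathbb E\|Y-Y^\square\|^2, \tag{1}
$$

where the infimum runs over joint realizations.

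The information shared between patches is the total correlation

$$
I(\mathbb P)=\mathrm{KL}\Big(\mathbb P\,\Big\|\,\bigotimes_B\mathbb P_B\Big).
$$

It cannot increase when the patches are processed independently. Moreover, for any laws $\mathbb G_B$,

$$
\mathrm{KL}\Big(\mathbb P\,\Big\|\,\bigotimes_B\mathbb G_B\Big)=I(\mathbb P)+\sum_B\mathrm{KL}(\mathbb P_B\|\mathbb G_B). \tag{2}
$$

## 3 Background on Optimal Transport and Log-Concavity

**Optimal transport.** We use two standard facts.

- **(F1)** If either marginal has a density, the quadratic OT plan is unique and is induced by a map from that marginal, called the Brenier map. Weak limits of OT plans are optimal when the marginals converge in the Wasserstein-2 distance [18, Theorems 9.4 and 5.20].
- **(F2)** Let $T_0,T_1$ be Brenier maps from one source, with the source and both targets of finite differential entropy. Let $\nu_t$ be the image of the source under $(1-t)T_0+tT_1$. Then $h(\nu_t)\ge(1-t)h(\nu_0)+t\,h(\nu_1)$ for $t\in[0,1]$ [1, Proposition 9.3.9].

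**Log-concave measures.** We also use the following results, in which $C_1$ and $L$ are universal constants.

- **(F3)** Marginals of log-concave laws are log-concave. If $W-\frac\eta2\|\cdot\|^2$ is convex, the law $e^{-W}$ has covariance at most $\eta^{-1}\mathrm{Id}$ [4].
- **(F4) Thin shell** [13]. An isotropic log-concave vector $Z\in\mathbb R^k$ satisfies $\mathrm{Var}\|Z\|^2\le C_1k$.
- **(F5) Slicing** [12]. A log-concave density on $\mathbb R^k$ with covariance $A$ is bounded by $L^k/\sqrt{\det A}$. See [5] for the passage from convex bodies to measures.

**Stability and locality of OT.** General Hölder stability bounds for Brenier maps concern a regular source in a fixed dimension [8, 15]. The bounds of [2] assume a regular transport map. Locality estimates for marginals of graphical models appear in [6], but they do not concern OT maps.

The closest work is [14]. It uses a generalized Talagrand inequality for strongly log-concave targets [14, Theorem 2.2] and constructs equivariant OT maps from certain stationary measures to Gaussian white noise. Explicit optimal stationary couplings are constructed in [17]. The idea of comparing a process with its independent blocks through entropy goes back to Ornstein's theory [16].

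## 4 The Error of Patch-Trained OT

We start from a known consequence of the convexity of entropy along generalized geodesics [1]. It is closely related to [14, Theorem 2.2]. All proofs are in Appendix A.

**Lemma 4.1 (Comparison with a strongly log-concave target).** *Let $\rho=e^{-W}$ be a law on $\mathbb R^n$ such that $W-\frac12\|\cdot\|_M^2$ is convex, with $M$ positive definite. Let $\mathrm{KL}(\nu\|\rho)<\infty$. For every source $\mathbb P$ there are $X\sim\mathbb P$, $Z\sim\rho$ and $Y\sim\nu$ such that $(X,Z)$ and $(X,Y)$ are optimal couplings and*

$$
\mathbb E\|Y-Z\|_M^2\le2\,\mathrm{KL}(\nu\|\rho).
$$

Any log-concave law becomes strongly log-concave after multiplication by $e^{-\eta\|y\|^2/2}$. Eldan and Klartag [9] combined this device with thin-shell bounds to study the Brunn–Minkowski inequality.

Lemma 4.1 divides the entropy cost of this modification by $\eta$. The obvious cost, of order $\eta n$, therefore gives only a trivial bound. The next lemma replaces it by $\eta^2n$, for all $\eta$ and all dimensions.

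**Lemma 4.2 (Gaussian damping has quadratic cost).** *There is a universal $C_0$ with the following property. For every isotropic log-concave $Y\in\mathbb R^n$ and every $\eta>0$, some $a\in\mathbb R^n$ satisfies*

$$
\log\mathbb E\exp\Big(\langle a,Y\rangle-\frac\eta2\big(\|Y\|^2-n\big)\Big)\le C_0\eta^2n .
$$

Fact (F4) cannot simply be integrated in $\eta$, because the damped laws are not isotropic. We use (F5) to show that large eigenvalues of their covariances cost entropy, which closes a differential inequality. Related links between slicing and small-ball estimates appear in [3, 7].

**Theorem 4.1 (Dimension-free stability near a log-concave target).** *Let $\mathbb G$ be log-concave on $\mathbb R^n$, with mean $m$ and covariance $\Sigma$. For $j=1,2$, let $\nu_j$ have mean $m$ and satisfy*

$$
\int\|y-m\|^2_{\Sigma^{-1}}\,d\nu_j\le n,\qquad K_j:=\mathrm{KL}(\nu_j\|\mathbb G)<\infty .
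$$

*For every source $\mathbb P$ there are $X\sim\mathbb P$ and $Y_j\sim\nu_j$ such that both pairs $(X,Y_j)$ are optimal couplings and*

$$
\mathbb E\|Y_1-Y_2\|^2_{\Sigma^{-1}}\le C\sqrt{n(K_1+K_2)}, \tag{3}
$$

*where $C=8\sqrt{2C_0}$ is universal.*

Optimality here refers to the ordinary Euclidean cost. The matrix $\Sigma^{-1}$ is used only to measure the error.

**Example 4.1 (The square root in (3) is optimal).** Let $\nu_1=\mathbb G$ be the product of $n$ centered Laplace laws of variance one, and fix $0<\varepsilon\le\frac12$. Obtain $\nu_2$ by multiplying the first coordinate by $b=\sqrt{1+\varepsilon(n-1)}$ and the others by $\sqrt{1-\varepsilon}$. The moment conditions hold.

Scaling a Laplace variable by $u$ costs relative entropy $u-1-\log u$, so $K_2\le\varepsilon^2n+\sqrt{\varepsilon n}$. The first coordinate forces $\mathbb E\|Y_1-Y_2\|^2\ge(b-1)^2$ under every coupling. As $n\to\infty$, the error per coordinate is at least $\varepsilon-o(1)$, while $K_2/n\le\varepsilon^2+o(1)$.

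We now return to patches. A key observation of [10, §4] is that a regularized GAN solves the OT problem onto *its own* output distribution. The patchwise restorer has the same property, and its output has the correct patch marginals. The moment conditions of Theorem 4.1 then hold automatically.

> **Theorem 4.2 (Shared information controls the patch error).** *Let $\mathbb P$ be arbitrary and let $\mathbb Q$ have a density. For each patch, let $\mathbb G_B$ be a log-concave law with the mean and covariance of $\mathbb Q_B$. Let $\Sigma$ be the block-diagonal matrix of these covariances, and suppose that*
> $$\mathcal I:=I(\mathbb P)+I(\mathbb Q)+2\sum_B\mathrm{KL}(\mathbb Q_B\|\mathbb G_B)<\infty .$$
> *Then some joint realization satisfies*
> $$\frac1n\,\mathbb E\|Y-Y^\square\|^2_{\Sigma^{-1}}\le C\sqrt{\frac{\mathcal I}{n}} \tag{4}$$
> *and, for every $s>0$,*
> $$\mathbb E\|Y-Y^\square\|^2\le Cs\sqrt{n\mathcal I}+4\,\mathrm{tr}(\Sigma-s)_+ . \tag{5}$$
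> *If the HR patches are log-concave, one may take $\mathcal I=I(\mathbb P)+I(\mathbb Q)$.*

**Remarks.** The degradation enters only through $I(\mathbb P)$, and the law of the whole HR image need not be log-concave. Bound (4) involves no condition number, so it also applies to priors with power-law spectra. We do not know whether the square root remains optimal in the special setting of Theorem 4.2.

## 5 Relation between Patch Solvers and OT of Infinite Images

Let $\mathbb P$ and $\mathbb Q$ now be laws of stationary fields on $\mathbb Z^d$ with values in $\mathbb R^l$. For SR, $d=2$ and a site holds the HR pixels that lie under one LR pixel. Write $\mathbb P_N,\mathbb Q_N$ for the marginals on $\Lambda_N=\{0,\dots,N-1\}^d$. We call $\mathbb Q$ log-concave if every $\mathbb Q_N$ is.

A field has *finite information rate* if

$$
J(\mathbb P):=\sup_N N^{-d}\,\mathrm{KL}\big(\mathbb P_N\,\big\|\,\mathbb P_1^{\otimes\Lambda_N}\big)<\infty .
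$$

This requires no mixing. It holds for every field with finitely many values per site, since then $J\le H(X_0)$. In particular, it holds for bicubic upsamplings of stationary 8-bit images. It also holds after adding independent Gaussian white noise, which bounds the differential entropy per site from below.

The covariances of $\mathbb Q$ are the Fourier coefficients of a matrix-valued spectral measure on the torus $\mathbb T^d$. Decompose it as $S=f\,d\omega+S_{\rm sing}$, where $d\omega$ is normalized Lebesgue measure and $S_{\rm sing}$ is singular. Put

$$
\sigma^2_{\rm sing}=\mathrm{tr}\,S_{\rm sing}(\mathbb T^d).
$$

For example, a random global brightness offset contributes to $\sigma^2_{\rm sing}$.

For $r$ dividing $N$, tile $\Lambda_N$ by cubes of side $r$. Let $e(N,r)=N^{-d}\,\mathrm{Err}$ be the patch error per site for $(\mathbb P_N,\mathbb Q_N)$.

**Theorem 5.1 (The spectrum decides consistency).** *Let $\mathbb Q$ be a stationary log-concave field of finite information rate.*

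1. *For every stationary $\mathbb P$ of finite information rate,*
$$\limsup_{r\to\infty}\ \sup_{N:\,r\mid N}e(N,r)\le4\sigma^2_{\rm sing}.$$
2. *If $\mathbb P$ is Gaussian white noise, then for every $r$,*
$$\liminf_{N\to\infty,\ r\mid N}e(N,r)\ge\sigma^2_{\rm sing}.$$

*Hence $\sup_Ne(N,r)\to0$ for every stationary input of finite information rate if and only if the spectral measure of $\mathbb Q$ is absolutely continuous.*

Within this class, second-order statistics alone determine whether the nonlinear transport problem can be solved on patches.

### 5.1 Patch Maps vs. the Equivariant OT Map

A convolutional network commutes with translations. Its natural limiting target is therefore an *equivariant* map, one that commutes with the shifts of $\mathbb Z^d$.

**Theorem 5.2 (A Brenier theorem for stationary fields).** *Let $\mathbb P,\mathbb Q$ be stationary fields of finite information rate. Assume that every $\mathbb P_N$ has a density, and that $\mathbb Q$ is log-concave with absolutely continuous spectral measure. Then there is a measurable equivariant map $T$ with $T_\#\mathbb P=\mathbb Q$ such that, for $X\sim\mathbb P$:*

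1. *The Brenier maps $T_r$ from $\mathbb P_r$ to $\mathbb Q_r$ satisfy*
$$r^{-d}\,\mathbb E\|T_r(X_{\Lambda_r})-T(X)_{\Lambda_r}\|^2\to0 .$$
2. *The law of $(X,T(X))$ is the unique minimizer of $\mathbb E\|X_0-Y_0\|^2$ among stationary couplings of $\mathbb P$ and $\mathbb Q$.*

Taking $\mathbb P$ to be white noise shows that every such $\mathbb Q$ is a factor of an i.i.d. field, although we did not even assume ergodicity.

Log-concavity cannot simply be dropped. Following [14, Example 1.4], let $\mathbb Q$ be an equal mixture of two centered Gaussian white noises with different variances. It has a flat spectrum and finite information rate. It is not ergodic, so it is not an equivariant image of white noise.

## 6 Illustration: the Total Variation Prior

Consider $N\times N$ images, so that $n=N^2$, with the prior

$$
d\mathbb Q(y)\propto\exp\Big(-\theta\sum_{i\sim j}|y_i-y_j|\Big)\mathbf 1_{[0,1]^n}(y)\,dy,\qquad\theta\ge0,
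$$

where the sum runs over grid edges. Its potential is neither smooth nor strictly convex.

Place the LR pixels on a subgrid. Call the pipeline *$w$-local and 8-bit* if it satisfies the following conditions.

- Each LR pixel takes at most 256 values.
- Given the HR image, the LR pixels are independent, and the law of each depends only on HR pixels within distance $w$.
- Each pixel of $\mathrm{Up}(\xi)$ depends only on LR pixels within distance $w$.

This allows unknown blur, nonlinear response, signal-dependent noise and bicubic upsampling.

**Corollary 6.1.** *For this prior, any $w$-local 8-bit pipeline, and $r\times r$ patches with $r\mid N$,*

$$
\mathrm{Err}/n\le C(\theta,w)\,r^{-1/2}.
$$

The patch size needed for a given accuracy is thus independent of the image size.

## 7 Conclusion

For log-concave HR patches, the information shared between patches controls the gap between patchwise and whole-image OT. For stationary log-concave priors of finite information rate, the power spectrum determines exactly when this gap vanishes for all inputs of finite information rate.

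The results concern exact solutions, the quadratic cost and errors averaged over pixels. They do not cover perceptual costs or training error, and they do not assert that OT recovers the ground-truth image. Log-concavity is an idealization of natural patches, and Theorem 4.2 bounds the effect of departing from it.

## Appendix A: Proofs

### Proof of Lemma 4.1

The function $W$ is bounded below, and the second moment bounds $h(\nu)$ from above. Since $\mathrm{KL}(\nu\|\rho)=\int W\,d\nu-h(\nu)$ is finite, both terms are finite. The same holds for $\rho$.

First replace $\mathbb P$ by $\mathbb P^\varepsilon=\mathbb P*\mathcal N(0,\varepsilon\,\mathrm{Id})$, which has finite entropy. Let $T_0,T_1$ be its Brenier maps onto $\rho,\nu$, and define $\nu_t$ as in (F2). Combining (F2) with the strong convexity of $W$ gives

$$
0\le\mathrm{KL}(\nu_t\|\rho)\le t\,\mathrm{KL}(\nu\|\rho)-\frac{t(1-t)}2\int\|T_1-T_0\|_M^2\,d\mathbb P^\varepsilon .
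$$

Dividing by $t$ and letting $t\downarrow0$ proves the claim for $\mathbb P^\varepsilon$.

The resulting triples are tight as $\varepsilon\downarrow0$. In any weak limit, both couplings are optimal by (F1), and the bound persists by lower semicontinuity. ∎

### Proof of Lemma 4.2

Let $\mathbb G$ be the law of $Y$. For $\eta>0$, define

$$
\Psi(a,\eta)=\log\mathbb E\,e^{\langle a,Y\rangle-\eta(\|Y\|^2-n)/2},\qquad\Phi(\eta)=\min_a\Psi(a,\eta).
$$

*Step 1: the damped laws.* The function $\Psi$ is smooth and jointly convex, and its Hessian in $a$ is positive definite. It is coercive in $a$, because $0$ is an interior point of the support of $\mathbb G$. The minimizer $a(\eta)$ is therefore unique, and it is smooth by the implicit function theorem. Define

$$
d\rho_\eta(y)=\exp\Big(\langle a(\eta),y\rangle-\frac\eta2(\|y\|^2-n)-\Phi(\eta)\Big)\,d\mathbb G(y).
$$

The equation $\nabla_a\Psi=0$ says that $\rho_\eta$ is centered. Isotropy of $\mathbb G$ gives

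$$
\mathrm{KL}(\mathbb G\|\rho_\eta)=\Phi(\eta). \tag{6}
$$

The function $\Phi$ is convex, as a partial minimum of a convex function. Implicit differentiation gives

$$
\Phi''=\Psi_{\eta\eta}-\Psi_{\eta a}\Psi_{aa}^{-1}\Psi_{a\eta}\le\Psi_{\eta\eta}=\tfrac14\mathrm{Var}_{\rho_\eta}\|y\|^2 . \tag{7}
$$

Using (6) and $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we obtain

$$
0\le\Phi(\eta)\le\Psi(0,\eta)\le\eta^2\,\mathbb E\|Y\|^4/8.
$$

Thus $\kappa:=\sup_{\eta>0}\Phi(\eta)/\eta^2$ is finite. By convexity, $\Phi(0+)=\Phi'(0+)=0$.

*Step 2: large eigenvalues cost entropy.* Fix $\eta$ and let $A$ be the covariance of $\rho_\eta$. Let $\Pi_s$ be the projection onto the span of the eigenvectors of $A$ with eigenvalue greater than $s$, and let $k(s)$ be its rank.

By (F3) and (F5), the marginal of $\rho_\eta$ on the range of $\Pi_s$ has density at most $(L/\sqrt s)^{k(s)}$. The marginal of $\mathbb G$ on this range is isotropic, so its entropy is at most $\frac{k(s)}2\log(2\pi e)$. Data processing in (6) yields

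$$
\Phi(\eta)\ge\frac{k(s)}2\log\frac{s}{2\pi eL^2}.
$$

With the universal constant $s_1=2\pi eL^2e^{2C_1}$, this implies

$$
C_1k(s)\le\Phi(\eta)\qquad\text{for all }s\ge s_1. \tag{8}
$$

*Step 3: a closed inequality.* Under $\rho_\eta$, the vector $z=A^{-1/2}y$ is isotropic and log-concave. So is each projection $\Pi_sz$ on its range. By (F3), $A\preceq\eta^{-1}\mathrm{Id}$, and hence

$$
\|y\|^2=\langle z,Az\rangle=\int_0^{1/\eta}\|\Pi_sz\|^2\,ds .
$$

Apply Minkowski's inequality and (F4). Then use $k(s)\le n$ below $s_1$ and (8) above it:

$$
\sqrt{\mathrm{Var}_{\rho_\eta}\|y\|^2}\le\int_0^{1/\eta}\sqrt{C_1k(s)}\,ds\le s_1\sqrt{C_1n}+\frac{\sqrt{\Phi(\eta)}}{\eta}.
$$

By (7), $\Phi''(\eta)\le\frac12(C_1s_1^2n+\kappa)$ for every $\eta>0$. Integrating twice from zero gives $\kappa\le\frac14(C_1s_1^2n+\kappa)$. Since $\kappa$ is finite, the lemma follows with $C_0=C_1s_1^2/3$. ∎

### Proof of Theorem 4.1

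If $K_1+K_2=0$, take $Y_1=Y_2$. Otherwise fix $\eta>0$ and put $\bar y=\Sigma^{-1/2}(y-m)$. Lemma 4.2, applied to the law of $\bar y$ under $\mathbb G$, provides a probability measure

$$
d\rho=\exp\Big(\langle a,\bar y\rangle-\frac\eta2(\|\bar y\|^2-n)-\Phi\Big)\,d\mathbb G,\qquad\Phi\le C_0\eta^2n .
$$

It satisfies the hypothesis of Lemma 4.1 with $M=\eta\Sigma^{-1}$. The moment conditions give

$$
\mathrm{KL}(\nu_j\|\rho)=K_j+\Phi+\frac\eta2\Big(\int\|\bar y\|^2d\nu_j-n\Big)\le K_j+C_0\eta^2n .
$$

Lemma 4.1 yields triples $(X,Z,Y_j)$ with

$$
\mathbb E\|Y_j-Z\|^2_{\Sigma^{-1}}\le\frac2\eta\,(K_j+C_0\eta^2n).
$$

Since $\rho$ has a density, (F1) shows that $(X,Z)$ has the same law in both triples. Gluing them along this pair gives

$$
\mathbb E\|Y_1-Y_2\|^2_{\Sigma^{-1}}\le\frac4\eta\,(K_1+K_2)+8C_0\eta n .
$$

The choice $\eta^2=(K_1+K_2)/(2C_0n)$ proves (3). ∎

### Proof of Theorem 4.2

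Let $\mathbb Q^\square$ be the law of $Y^\square$, and put $\mathbb G=\bigotimes_B\mathbb G_B$. This law is log-concave with covariance $\Sigma$.

Both $\mathbb Q$ and $\mathbb Q^\square$ have patch marginals $\mathbb Q_B$. Since $\Sigma$ is block diagonal, both satisfy the moment conditions of Theorem 4.1 with equality. Data processing gives $I(\mathbb Q^\square)\le I(\mathbb P)$. By (2),

$$
\mathrm{KL}(\mathbb Q\|\mathbb G)+\mathrm{KL}(\mathbb Q^\square\|\mathbb G)\le\mathcal I .
$$

In particular, $\mathbb Q^\square$ has a density.

Every coupling of $\mathbb P$ and $\mathbb Q^\square$ costs at least the sum over $B$ of the OT costs between $\mathbb P_B$ and $\mathbb Q_B$. The pair $(X,Y^\square)$ attains this sum. By (F1), its law is the unique OT plan between $\mathbb P$ and $\mathbb Q^\square$. The triple given by Theorem 4.1 for $\nu_1=\mathbb Q$ and $\nu_2=\mathbb Q^\square$ is therefore a joint realization, and (4) follows.

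For (5), put $D=(\mathrm{Id}-s\Sigma^{-1})_+$, so that $\mathrm{Id}\preceq s\Sigma^{-1}+D$. The matrix $D$ is block diagonal. With $m$ the common mean,

$$
\mathbb E\|Y-Y^\square\|_D^2\le2\,\mathbb E\|Y-m\|_D^2+2\,\mathbb E\|Y^\square-m\|_D^2=4\,\mathrm{tr}(D\Sigma)=4\,\mathrm{tr}(\Sigma-s)_+ .
$$

Together with (4), this proves (5). ∎

### Proof of Theorem 5.1

*Part 1.* Put $J_N=\mathrm{KL}(\mathbb P_N\|\mathbb P_1^{\otimes\Lambda_N})$. By (2), $J_N\ge\lfloor N/r\rfloor^dJ_r$ for all $N$ and $r$. Hence $N^{-d}J_N$ converges to its supremum, so

$$
\delta_r(\mathbb P):=J(\mathbb P)-r^{-d}J_r\to0.
$$

For $r\mid N$, identity (2) also gives

$$
I(\mathbb P_N)=J_N-(N/r)^dJ_r\le N^d\delta_r(\mathbb P).
$$

The same statements hold for $\mathbb Q$.

Let $\Sigma_r$ be the covariance of $\mathbb Q_r$, which is the block Toeplitz matrix of $S$. Then $\Sigma_r-s$ is dominated by the block Toeplitz matrix of the nonnegative measure $(f-s)_+d\omega+S_{\rm sing}$. The latter matrix is positive semidefinite and has trace $r^d\tau(s)$, where

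$$
\tau(s)=\int\mathrm{tr}(f-s)_+\,d\omega+\sigma_{\rm sing}^2 .
$$

Thus $\mathrm{tr}(\Sigma_r-s)_+\le r^d\tau(s)$. Bound (5), with $n=lN^d$ and $\mathbb G_B=\mathbb Q_B$, becomes

$$
e(N,r)\le Cs\sqrt{l\big(\delta_r(\mathbb P)+\delta_r(\mathbb Q)\big)}+4\tau(s). \tag{9}
$$

The right side does not depend on $N$. Let $r\to\infty$ and then $s\to\infty$. Since $f$ is integrable, $\tau(s)\to\sigma_{\rm sing}^2$.

*Part 2.* We may assume that $\mathbb Q$ is centered. For white-noise input, the patches of $Y^\square$ are independent. Its covariance is therefore at most $c_r\mathrm{Id}$, where $c_r$ is the operator norm of $\Sigma_r$.

For a continuous $g:\mathbb T^d\to[0,1]$, define the seminorm

$$
|y|_g^2=N^{-d}\int g(\omega)\Big\|\sum_{j\in\Lambda_N}y_je^{-\mathrm i\langle j,\omega\rangle}\Big\|^2d\omega\le N^{-d}\|y\|^2 .
$$

Fejér's theorem gives $\mathbb E|Y|_g^2\to\int g\,d(\mathrm{tr}\,S)$ as $N\to\infty$. The covariance bound gives $\mathbb E|Y^\square|_g^2\le lc_r\int g\,d\omega$. The triangle inequality, which holds for every joint realization, yields

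$$
\liminf_N\sqrt{e(N,r)}\ge\Big(\int g\,d(\mathrm{tr}\,S)\Big)^{1/2}-\Big(lc_r\int g\,d\omega\Big)^{1/2}.
$$

For $\varepsilon>0$, choose a compact Lebesgue-null set carrying all but $\varepsilon$ of the mass of $\mathrm{tr}\,S_{\rm sing}$. Take $g=1$ on this set, with $\int g\,d\omega\le\varepsilon$. Letting $\varepsilon\downarrow0$ finishes the proof. ∎

### Proof of Theorem 5.2

*Step 1: construction.* By Theorem 5.1, $\varepsilon_r:=\sup_{N:\,r\mid N}e(N,r)\to0$. For $i\in\Lambda_r$, define

$$
F_{r,i}(x)=T_r\big((x_{j-i})_{j\in\Lambda_r}\big)_i,\qquad F_r=r^{-d}\sum_{i\in\Lambda_r}F_{r,i}.
$$

Thus $F_{r,i}$ is the output at the origin when the origin occupies position $i$ of a patch. By stationarity, for $r\mid N$,

$$
N^{-d}\sum_{j\in\Lambda_N}\|F_{N,j}-F_{r,\,j\bmod r}\|^2_{L^2(\mathbb P)}=e(N,r)\le\varepsilon_r. \tag{10}
$$

Jensen's inequality gives $\|F_N-F_r\|_{L^2(\mathbb P)}\le\sqrt{\varepsilon_r}$. Comparing $F_r$ and $F_{r'}$ through $N=rr'$ shows that $(F_r)$ is Cauchy. Let $F$ be its limit, and set $T(x)_j=F\big((x_{j+i})_{i\in\mathbb Z^d}\big)$. This map is equivariant.

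*Step 2: convergence.* Take $N=r(r+1)$. For uniform $j\in\Lambda_N$, the residues of $j$ modulo $r$ and modulo $r+1$ are independent and uniform. Apply (10) with both patch sizes, then Jensen's inequality in the second residue:

$$
r^{-d}\sum_{i\in\Lambda_r}\|F_{r,i}-F_{r+1}\|^2_{L^2(\mathbb P)}\le\big(\sqrt{\varepsilon_r}+\sqrt{\varepsilon_{r+1}}\big)^2 .
$$

Since $F_{r+1}\to F$, assertion 1 follows.

Fix a finite set $E\subset\mathbb Z^d$. On each translate of $E$ inside $\Lambda_r$, the fields $T_r(X_{\Lambda_r})$ and $T(X)$ have laws $\mathbb Q_E$ and $(T_\#\mathbb P)_E$. By assertion 1, their mean squared distance, averaged over these translates, tends to zero. The two laws therefore coincide, and $T_\#\mathbb P=\mathbb Q$.

*Step 3: optimality.* With fixed marginals, minimizing the quadratic cost is the same as maximizing correlation. Let $v_N$ be $N^{-d}$ times the largest expected inner product over couplings of $\mathbb P_N$ and $\mathbb Q_N$. Every stationary coupling $(X,\widetilde Y)$ satisfies

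$$
\mathbb E\langle X_0,\widetilde Y_0\rangle\le v_N=\mathbb E\langle X_0,F_N(X)\rangle\longrightarrow v:=\mathbb E\langle X_0,F(X)\rangle .
$$

Hence $(X,T(X))$ is optimal.

*Step 4: uniqueness.* Let $(X,\widetilde Y)$ be any optimal stationary coupling. Let $g_0$ be a measurable function of finitely many sites of $X$ that takes finitely many values in $\mathbb R^l$. Let $g_j$ be its translates. For $t>0$, consider the perturbed stationary input $X^t_j=X_j+tg_j$.

In a patch $B$ of side $r$, all but $O(r^{d-1})$ of the variables $g_j$, $j\in B$, are functions of $X_B$. The implied constants here and below depend only on $g_0$ and $d$. By the chain rule, the total correlation of the pairs $(X_B,g_B)$ in $\Lambda_N$ equals

$$
I(\mathbb P_N)+\sum_BH(g_B\mid X_B)-H(g_{\Lambda_N}\mid X_{\Lambda_N})\le N^d\big(\delta_r(\mathbb P)+O(1/r)\big).
$$

By data processing, this also bounds the total correlation of the patches of $X^t$.

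The argument for (9) therefore gives joint realizations $(X^t_{\Lambda_N},Y^t,Y^{t,\square})$ with error per site at most $\varepsilon'_r$. Here $\varepsilon_r'$ does not depend on $t$ or $N$, and $\varepsilon_r'\to0$. Draw the pair $(Y^t,Y^{t,\square})$ conditionally independently of $X$ given $X^t_{\Lambda_N}$, and put

$$
b_r(t)=r^{-d}\,\mathbb E\langle g_{\Lambda_r},Y^{t,\square}_{\Lambda_r}\rangle.
$$

This quantity does not depend on $N$, and by stationarity it is the same on every patch. Taking inner products over $\Lambda_N$, optimality of $(X^t,Y^t)$ gives

$$
\begin{aligned}
v+t\,\mathbb E\langle g_0,\widetilde Y_0\rangle
&\le N^{-d}\,\mathbb E\langle X^t,Y^t\rangle\\
&\le v_N+tN^{-d}\,\mathbb E\langle g,Y^t\rangle\\
&\le v_N+t\,b_r(t)+t\|g_0\|_\infty\sqrt{\varepsilon_r'} .
\end{aligned}
$$

Let $N\to\infty$ along multiples of $r$, and divide by $t$:

$$
\mathbb E\langle g_0,\widetilde Y_0\rangle\le b_r(t)+\|g_0\|_\infty\sqrt{\varepsilon_r'}. \tag{11}
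$$

Now let $t\downarrow0$ with $r$ fixed. The triples $(X_{\Lambda_r},g_{\Lambda_r},Y^{t,\square}_{\Lambda_r})$ are tight. By (F1), in every weak limit the third component equals $T_r(X_{\Lambda_r})$. Since $g_0$ is bounded and the third component has the fixed law $\mathbb Q_r$, uniform integrability gives $b_r(t)\to\mathbb E\langle g_0,F_r(X)\rangle$.

Letting $r\to\infty$ in (11), and applying the result also to $-g_0$, we obtain

$$
\mathbb E\langle g_0,\widetilde Y_0\rangle=\mathbb E\langle g_0,F(X)\rangle .
$$

Such functions $g_0$ are dense in $L^2(\mathbb P;\mathbb R^l)$, so $\mathbb E[\widetilde Y_0\mid X]=F(X)$. Both $\widetilde Y_0$ and $F(X)$ have law $\mathbb Q_1$. Therefore

$$
\mathbb E\|\widetilde Y_0-F(X)\|^2=\mathbb E\|\widetilde Y_0\|^2-\mathbb E\|F(X)\|^2=0 .
$$

By stationarity, $\widetilde Y=T(X)$ almost surely. ∎

### Proof of Corollary 6.1

*The prior.* Its patch marginals are log-concave by (F3). At most $2n/r$ edges join different patches, and each contributes between $0$ and $\theta$ to the potential. Deleting them gives a law $\mathbb Q^\circ$ with independent patches and $d\mathbb Q/d\mathbb Q^\circ\le e^{2\theta n/r}$. By (2), $I(\mathbb Q)\le2\theta n/r$.

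*The input.* Let $A_B$ be the set of LR pixels whose dependence window lies in $B$. Let $A_B^+\supset A_B$ be the set of LR pixels within distance $w$ of $B$. Then $\sum_B|A_B^+\setminus A_B|\le c_wn/r$, and $X_B$ is a function of $\xi_{A_B^+}$. Hence

$$
\begin{aligned}
I(\mathbb P)&\le\sum_BH(\xi_{A_B^+})-H(\xi)\\
&\le\sum_BH(\xi_{A_B})-H\big((\xi_{A_B})_B\big)+\frac{c_wn}{r}\log256\\
&\le I(\mathbb Q)+\frac{c_wn}{r}\log256 .
\end{aligned}
$$

The last step is data processing, since the vectors $\xi_{A_B}$ arise from the HR patches through independent channels.

*The covariance.* Klartag [11] proved a dimension-free quadratic transport-entropy inequality for log-concave densities on the unit cube. It applies when the density varies by a factor of at most $R$ along each coordinate segment, and its constant depends only on $R$. Such an inequality bounds the covariance by a constant depending only on $R$.

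Here $R=e^{4\theta}$, so $\Sigma\preceq s_\theta\,\mathrm{Id}$ with $s_\theta$ independent of $N$ and $r$. Apply (5) with $s=s_\theta$ and $\mathcal I\le(4\theta+c_w\log256)\,n/r$. ∎
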